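\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A ceiling for temperature chaos in the weighted SK model, and weights that reach its order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Barucca, Parisi and Rizzo found with replicas that quenched spin weights raise the cost of an overlap $q$ between two temperatures from order $q^7\Delta T^2$ to order $q^3\Delta T^2$. We study how far a better choice of weights can go. For every weight distribution with $\overline{w^2}=1$, and every $q$ in the support of the Parisi measure of the colder system, we prove that the cost is at most $\min\{\frac12 q_{EA}\Delta\beta^2,\ \beta q_{EA}^2\Delta\beta\}$, where $\beta$ and $q_{EA}$ refer to that system. When $q_{EA}$ and the temperature difference are small, bimodal weights tuned to these two parameters reach the bound up to a universal factor. For overlaps comparable to $q_{EA}$, the exponent $3$ can therefore be lowered to $1$ and no further.
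\end{abstract}

\section{Introduction}

A spin glass is chaotic in temperature when its equilibrium configurations at two different temperatures become uncorrelated in the thermodynamic limit \cite{BM}. In mean-field models the strength of the effect is a large deviation rate: two such configurations have overlap $q$ with probability about $\exp(-N\Delta F_{12}(q))$. In the Sherrington--Kirkpatrick (SK) model this rate is very small. Near $T_c$ the replica method gives $\frac{12}{35}q^7\Delta T^2$ \cite{RC}.

Following work on generalized and diluted models \cite{Rizzo,PR}, Barucca, Parisi and Rizzo \cite{BPR} multiplied each spin by a quenched weight $w_i$. Write $M_k=\overline{w^k}$, $T_c^2=M_4$ and $\tau=(1-T^2/T_c^2)/2$. For this weighted SK (WSK) model, near $T_c$ and for $q\gg\Delta\tau$, they obtained
\begin{equation}\label{BPR}
\Delta F_{12}(q)\simeq A\,q^3\Delta\tau^2,\qquad
A=\frac{M_2^3M_8}{6M_4^2M_6}(\kappa-1),\qquad \kappa=\frac{M_4M_8}{M_6^2}.
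\end{equation}
They also suggested choosing the weights so as to maximize the effect. Formula (\ref{BPR}) cannot say how much is to be gained, because $A$ is unbounded and the range of validity of the expansion depends on the weights.

In this paper we solve the optimization problem up to a constant factor, in the following form. Fix $\bar q,\delta\le1/2$. Consider all weight distributions of finite variance, all temperatures $T_1<T_2$ with $q_{EA}(T_1)\le\bar q$ and $1-T_1/T_2\le\delta$, and all overlaps $q$ in the supports of both Parisi measures. We prove that
\begin{equation}\label{main}
c\,\bar q\,\delta\min(\bar q,\delta)\ \le\ \sup\Delta F_{12}(q)\ \le\ 8\,\bar q\,\delta\min(\bar q,\delta)
\end{equation}
with a universal $c>0$. For $\delta\le\bar q$, the lower bound comes from giving a weight $W\asymp\bar q^{-1/2}$ to a fraction $W^{-6}$ of the spins. When all the small parameters are comparable, replica theory places chaos at ninth order in the SK model and at fifth order for fixed bounded weights. By (\ref{main}), third order is possible and is the limit. The upper bound is in terms of $q_{EA}$, and we do not claim that it is sharp for $q\ll q_{EA}$.

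Vanishing of the cross overlap has been proved for generic even models by Panchenko \cite{Pchaos}, and recently for the SK model by Aronow and Lopatto \cite{AL}. These theorems do not give the size of $\Delta F_{12}$, and we know of no earlier bound that is uniform in the weights. Our upper bound follows a pure state as it is heated. The link between chaos and the evolution of single states is discussed in \cite{RY}, and the uniform concentration that makes our argument rigorous is an idea of Subag \cite{Subag}, developed for Ising spins in \cite{CPS}. Our lower bound uses the two-replica interpolation of Guerra and Talagrand \cite{Guerra,Tal}, with a choice of the Parisi parameter taken from Chen \cite{Chen}. It proves the inequality ``$\ge$'' in (\ref{BPR}), with the predicted coefficient and an error that is uniform over bounded weights. To exclude gaps in the Parisi measure we follow the strategy used for the SK model in \cite{Zhou,Lopatto}.

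We first recall the model and its Parisi solution. We then describe the solution near $T_c$, with constants that do not depend on the weights. Finally we turn to two temperatures, prove the two bounds and optimize. Standard material is collected in the Appendix.

\section{The weighted model}

\subsection{Definitions}

The weights $w_i\ge0$ are independent samples from a distribution with $0<M_2<\infty$, and we condition on them. An overline is an average over this distribution, while $\E$ averages over Gaussian variables. For $S_i=\pm1$ put $\sigma_i=w_iS_i$. For any vectors in $\mathbb R^N$ define
\[
H(\sigma)=\frac1{\sqrt{2N}}\sum_{i,j}g_{ij}\sigma_i\sigma_j,\qquad
\sigma\cdot\sigma'=\frac{\sum_i\sigma_i\sigma_i'}{\sum_iw_i^2},
\]
with independent standard Gaussians $g_{ij}$. The overlap $\sigma\cdot\sigma'$ is the rescaled overlap $\tilde q$ of \cite{BPR}. The Gibbs measure is $G=e^{\beta H}/Z$ with $\beta=1/T$, and $\phi(\beta)=\lim N^{-1}\E\log Z$.

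A change of the weights of mean square $r^2$ changes $H/N$ and all overlaps by $O(r)$, uniformly in the spins. We may therefore assume $\sum_iw_i^2=NM_2$. Continuity in the weight distribution always refers to the quadratic Wasserstein distance. As noted in \cite{BPR}, the model is invariant under $w\to aw$, $T\to a^2T$, so we may normalize either $M_2$ or the largest weight. For $M_2=1$ the covariance is $\E H(\sigma)H(\sigma')=\frac N2(\sigma\cdot\sigma')^2$.

\subsection{Parisi solution}

Let $\mu$ be a probability measure on $[0,1]$. Put $L=\beta^2M_2$ and $x(s)=\mu([0,s/L])$ for $0\le s\le L$. For each weight $w$ let $f(s,h)$ solve
\begin{equation}\label{PDE}
\dot f+\tfrac12\big(f''+x(s)f'^2\big)=0,\qquad f(L,h)=\log2\cosh(wh),
\end{equation}
where a dot is $\partial_s$ and a prime is $\partial_h$. We use three known results. Their sources, and their application to weights, are given in [A1].

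\begin{itemize}
\item[(P1)] $\phi(\beta)=\min_\mu\big\{\overline{f(0,0)}-\frac{T^2}2\int_0^Ls\,x(s)\,ds\big\}$. The minimizer, called the Parisi measure, is unique and depends continuously on the weight distribution. The largest point of its support is $q_{EA}$.
\item[(P2)] $\phi$ is differentiable and is concave as a function of $\beta^2$. For $M_2=1$ we have $\phi'(\beta)=\frac\beta2(1-\int q^2d\mu)$.
\item[(P3)] One can add to $\beta H$ an independent Gaussian term, whose maximal modulus has mean $o(N)$, so that the overlaps $q_{ab}$ of independent replicas converge in law. The limit satisfies the Ghirlanda--Guerra identities and is ultrametric, and $q_{12}$ has law $\mu$.
\end{itemize}

From now on $\mu$ is the Parisi measure and $s_*=Lq_{EA}$. Let $dh_s=x(s)f'(s,h_s)ds+dB_s$, with $h_0=0$ and $B$ a Brownian motion. Along this diffusion It\^o's formula gives
\begin{equation}\label{Ito}
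df'=f''dB,\qquad df''=-xf''^2ds+f'''dB,\qquad df'''=-3xf''f'''ds+f''''dB .
\end{equation}
From any starting point, $f''$ is thus a supermartingale and $f''+f'^2$ a submartingale. Their final values give
\begin{equation}\label{basic}
0\le f''\le w^2-f'^2 .
\end{equation}

Put $\Gamma(s)=\overline{\E f'(s,h_s)^2}$. The first variation of the functional in (P1) is $\frac12\int\delta x\,(\Gamma-T^2s)\,ds$ \cite{ACprop,JT}. Hence each point in the support of $dx$ minimizes $s\mapsto\int_s^L(\Gamma(r)-T^2r)\,dr$. Since $\Gamma(0)=0$ and $\Gamma(L)<M_2=T^2L$, it follows that
\begin{equation}\label{opt}
\Gamma(s)=T^2s\quad\text{and, for bounded weights,}\quad\dot\Gamma(s)\le T^2\qquad(s\in\operatorname{supp}dx).
\end{equation}

\begin{lemma}\label{apriori}
If $s_*>0$, then $T^2\le\overline{w^2(1-e^{-w^2s})}/s$ for all $0<s\le s_*$.
\end{lemma}

\begin{proof}
By (\ref{Ito}) and (\ref{basic}), $\frac d{ds}\E f'^2=\E f''^2\le w^2(w^2-\E f'^2)$. So $\Gamma(s)\le\overline{w^2(1-e^{-w^2s})}$, and (\ref{opt}) gives the claim at $s=s_*$. The right side of the claim is decreasing in $s$.
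\end{proof}

\section{Uniform expansion near $T_c$}

For weights bounded by $W$, the small parameter is the scale-invariant quantity
\[
\eps=W^2\,\frac{M_4}{M_6}\,\tau .
\]
In this section we normalize $W=1$, so that $M_8\le M_6\le M_4$ and $\tau\le\eps$. We assume $0\le\eps\le\eps_0$. The small constant $\eps_0$, the constants $C$ and those implied by $O(\cdot)$ are universal.

\subsection{The order parameter}

Since $1-e^{-r}\le r-r^2/3$ for $r\le1$, Lemma \ref{apriori} gives $M_6\min(s_*,1)/3\le M_4-T^2=2\eps M_6$. Thus $s_*\le6\eps$. For $s\ge6\eps$ the function $f$ is $\log\cosh(wh)$ plus a term independent of $h$, so we only consider $s\le6\eps$.

For $w>0$ put $\|v\|_k=\max_{1\le j\le k}w^{-j}\sup_h|\partial_h^jv|$. By [A2], $\|f\|_k\le C_k$. Let $x_1,x_2$ be two order parameters equal to $1$ beyond $6\eps$, and put $\rho=\int|x_1-x_2|\,ds$. The difference $v=f_1-f_2$ of the solutions satisfies
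\begin{equation}\label{diff}
\dot v+\tfrac12v''+\tfrac12x_1(f_1'+f_2')v'+\tfrac12(x_1-x_2)f_2'^2=0 .
\end{equation}
Therefore, by [A2],
\begin{equation}\label{Lip}
\|f_1-f_2\|_k\le C_kw^2\rho .
\end{equation}
Write $\approx$ for equality up to a factor $1+O(\eps+h^2)$. Taking $x_2\equiv1$ in (\ref{Lip}), and using that $f$ is even, we get
\begin{equation}\label{Taylor}
f'\approx w^2h,\qquad f''\approx w^2,\qquad f'''\approx-2w^4h,\qquad f''''\approx-2w^4 .
\end{equation}

\begin{lemma}\label{one}
The support of $dx$ is $[0,s_*]$. On it $\Gamma(s)=T^2s$, and $\overline{f''(0,0)^2}=T^2$. With $U=\overline{\E f'''^2}$ and $V=\overline{\E f''^3}$,
\begin{equation}\label{x}
x(s)=\frac{U(s)}{2V(s)}=\frac{2M_8}{M_6}\,s\,(1+O(\eps))\qquad(0\le s<s_*).
\end{equation}
\end{lemma}

\begin{proof}
If $\tau=0$, then $s_*=0$ and the claim is immediate. If $\tau>0$, then $s_*>0$, since otherwise $\dot\Gamma(0)=M_4>T^2$. By (\ref{Ito}),
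\[
\dot\Gamma=\overline{\E f''^2},\qquad\ddot\Gamma=U-2xV,
\]
\[
\dot U=\overline{\E[f''''^2-6xf''f'''^2]},\qquad\dot V=3\,\overline{\E[f''f'''^2-xf''^4]} .
\]
From (\ref{Taylor}) and the moment bounds in [A2], we have $U=4M_8s$, $\dot U=4M_8$ and $V=M_6$, each up to a factor $1+O(\eps)$. Also $\dot V=O(M_8)$. Hence $U/2V$ is strictly increasing on $[0,6\eps]$.

Suppose that $(a,b)$ is a gap between two points of the support. There $x$ is constant, so $\ddot\Gamma$ vanishes at most once and can only pass from negative to positive. By (\ref{opt}), $\dot\Gamma<T^2$ inside the gap, which contradicts $\Gamma(b)-\Gamma(a)=T^2(b-a)$. If the smallest point $b$ of the support were positive, then $\ddot\Gamma=U>0$ on $(0,b)$, and the same contradiction would follow with $a=0$.

So the support is $[0,s_*]$, and $\dot\Gamma=T^2$ on it. Then $\ddot\Gamma=0$ almost everywhere, and right continuity of $x$ gives (\ref{x}).
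\end{proof}

\subsection{Dependence on temperature}

Let $\tau_1>\tau_2\ge0$ and $\Delta\tau=\tau_1-\tau_2$, and let $\eps$ correspond to $\tau_1$. An index $a=1,2$ refers to the Parisi solution at $T_a$, whose value of $s_*$ we call $s_a$.

\begin{lemma}\label{two}
Both $\rho$ and $s_1-s_2$ equal $\frac{M_4}{M_6}\Delta\tau\,(1+O(\eps))$. For $s<s_2$,
\begin{equation}\label{sens}
|x_1-x_2|\le C\rho\,x_1,\qquad f_1'-f_2'\approx-\rho\,w^4h .
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{Lip}), the drifts of the two diffusions differ by at most $(|x_1-x_2|+C\rho)|h|$. Driving them with the same Brownian motion, [A2] gives $\|h^1_s-h^2_s\|_{L^2}\le C\rho\sqrt s$. Moreover
\[
|f_a'''|\le Cw^4|h|,\qquad|f_1'''(s,h^1)-f_2'''(s,h^2)|\le Cw^4\big(|h^1-h^2|+\rho|h^2|\big).
\]
Hence $|U_1-U_2|\le CM_8\rho s$, and in the same way $|V_1-V_2|\le CM_6\rho$. By (\ref{x}), the first bound in (\ref{sens}) holds below $s_-=\min(s_1,s_2)$.

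The interval $[0,s_-]$ therefore contributes $O(\eps^2\rho)$ to $\rho$. Between $s_1$ and $s_2$, one order parameter is $1$ and the other is $O(\eps)$. Up to factors $1+O(\eps)$ we thus have
\[
\rho=|s_1-s_2|,\qquad\int_s^{6\eps}(x_1-x_2)\,dr=s_2-s_1\qquad(s\le s_-).
\]

Now differentiate (\ref{diff}) twice in $h$. The term containing $v'$ becomes $O(w^6\rho)$ by (\ref{Lip}). The last term becomes $(x_1-x_2)(f_2''^2+f_2'f_2''')\approx(x_1-x_2)w^4$. Integrating both against the heat kernel over a time at most $6\eps$ gives
\begin{equation}\label{chi}
f_1''-f_2''\approx(s_2-s_1)\,w^4\qquad(s\le s_-).
\end{equation}
By Lemma \ref{one},
\[
2M_4\Delta\tau=T_2^2-T_1^2=\overline{f_2''(0,0)^2-f_1''(0,0)^2}=2M_6(s_1-s_2)(1+O(\eps)).
\]
This proves the first claim and shows that $s_-=s_2$. Integrating (\ref{chi}) in $h$ completes the proof.
\end{proof}

The case $\tau_2=0$ gives $s_*=\eps(1+O(\eps))$, that is,
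\begin{equation}\label{qEA}
q_{EA}=\frac{M_4^2}{M_2M_6}\,\tau\,(1+O(\eps)).
\end{equation}
Equations (\ref{x}) and (\ref{qEA}) are the order parameter predicted in \cite{BPR}, with uniform errors.

\section{Temperature chaos}

\subsection{The free energy shift}

Let $G_1,G_2$ be the Gibbs measures at $\beta_1\ge\beta_2>0$, with the same couplings and weights, and put $\Delta\beta=\beta_1-\beta_2$. The free energy shift is
\[
\Delta F_{12}(q)=\lim_{\eta\downarrow0}\lim_{N\to\infty}-\frac1N\,\E\log\,(G_1\otimes G_2)\big(|\sigma\cdot\sigma'-q|<\eta\big).
\]
We do not need the limit in $N$ to exist: upper bounds are proved for the upper limit, and lower bounds for the lower limit.

\subsection{A ceiling for all weights}

\begin{theorem}\label{ceiling}
Take any weight distribution with $M_2=1$, and any $\beta_1\ge\beta_2>0$. Let $\mu$ be the Parisi measure at $\beta_1$, and let $q_*=q_{EA}(T_1)$. For every $q\in\operatorname{supp}\mu$,
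\[
\Delta F_{12}(q)\le\min\Big\{\tfrac12\,q_*\,\Delta\beta^2,\ \ \beta_1\,q_*^2\,\Delta\beta\Big\}.
\]
\end{theorem}

\begin{proof}
For the first bound we represent a pure state of the cold system by $n$ replicas, and heat them while keeping their mean fixed. Fix a large $n$ and put $\eta=n^{-2}$. We write $o_n(1)$ for terms that vanish when $N\to\infty$ and then $n\to\infty$.

\emph{Step 1: heating at a fixed mean.}
Let $\mathcal A$ be the set of tuples $(\sigma^1,\dots,\sigma^n)$ with $|\sigma^a\cdot\sigma^b-q_*|<\eta$ for $a\ne b$. Put $m=\frac1n\sum_a\sigma^a$ and $y^a=\sigma^a-m$. As $H$ is quadratic,
\begin{equation}\label{split}
\sum_aH(\sigma^a)=nH(m)+\sum_aH(y^a).
\end{equation}
On $\mathcal A$, the Gram matrix of the $\sigma^a$ is within $1/n$ of $(1-q_*)I+q_*\mathbf1\mathbf1^T$ in operator norm. The Gram matrix of the $y^a$ is its compression to $\mathbf1^\perp$, and so has norm at most $\ell=1-q_*+1/n\le2$. In particular $\sum_aH(y^a)$ has variance at most $nN\ell^2/2$.

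There are at most $(n+1)^N$ possible means. For each of them define
\[
Y_m(\beta)=\frac1{nN}\log\sum\exp\Big(\beta\sum_aH(y^a)\Big),
\]
where the outer sum runs over the tuples in $\mathcal A$ with mean $m$. In law, $\beta_1H=\beta_2H+(\beta_1^2-\beta_2^2)^{1/2}\tilde H$ with $\tilde H$ an independent copy. Jensen's inequality in $\tilde H$ gives
\[
\E Y_m(\beta_1)\le\E Y_m(\beta_2)+\tfrac14(\beta_1^2-\beta_2^2)\ell^2 .
\]
By Gaussian concentration, $|Y_m-\E Y_m|>t$ has probability at most $2e^{-nNt^2/(4\beta^2)}$. A union bound with $t=3\beta_1\sqrt{\log(n+1)/n}$ shows that, with probability tending to one,
\begin{equation}\label{heat}
Y_m(\beta_2)\ge Y_m(\beta_1)-\tfrac14(\beta_1^2-\beta_2^2)(1-q_*)^2-o_n(1)\qquad\text{for all }m .
\end{equation}

\emph{Step 2: the energy of the mean.}
Add a replica $\sigma^0$, and let $\mathcal B$ be the event that $(\sigma^1,\dots,\sigma^n)\in\mathcal A$ and $|\sigma^0\cdot m-q|<2\eta$. Let $\langle\cdot\rangle$ be the perturbed Gibbs average of (P3) at $\beta_1$. The limiting overlaps are ultrametric and at most $q_*$. So, for distinct $a,b,c$,
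\begin{equation}\label{ultra}
q_{ab}\ge q_*-\eta\quad\Longrightarrow\quad|q_{ac}-q_{bc}|\le\eta .
\end{equation}
The event $|q_{01}-q|<\eta$ has positive probability. By the Ghirlanda--Guerra identities, each further replica $a=2,\dots,n$ has $q_{1a}>q_*-\eta$ with conditional probability at least $\mu((q_*-\eta,q_*])/a>0$. By ultrametricity and (\ref{ultra}), these events together imply the open condition $\mathcal B$. Hence $\liminf\E\langle1_{\mathcal B}\rangle>0$.

Gaussian integration by parts gives
\[
\frac1N\E\langle1_{\mathcal B}H(y^a)\rangle
=\frac{\beta_1}2\,\E\Big\langle1_{\mathcal B}\Big[\sum_{b=0}^n(y^a\cdot\sigma^b)^2-(n+1)(y^a\cdot\sigma^{n+1})^2\Big]\Big\rangle .
\]
On $\mathcal B$ we have $y^a\cdot\sigma^a=1-q_*+O(1/n)$. By (\ref{ultra}), we also have $|y^a\cdot\sigma^{n+1}|\le2\eta$ outside an event of vanishing probability. For large $N$, the conditional mean of $H(y^a)/N$ given $\mathcal B$ is therefore at least $\frac{\beta_1}2(1-q_*)^2-C/n$.

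Since $\phi$ is differentiable, $H(\sigma^a)/N\to\phi'(\beta_1)$ in probability. All these energies are bounded by a multiple of the norm of the coupling matrix, and so are bounded in $L^2$. By (\ref{split}), the conditional mean of $H(m)/N$ is at most $e_*+C/n$, where
\[
e_*=\phi'(\beta_1)-\tfrac12\beta_1(1-q_*)^2 .
\]
By the $L^2$ bound and Cauchy--Schwarz, the event
\[
\mathcal B'=\mathcal B\cap\{H(m)/N\le e_*+(C+1)/n\}
\]
also satisfies $\liminf\E\langle1_{\mathcal B'}\rangle>0$.

The perturbation is uniformly $o(N)$. So $G_1^{\otimes(n+1)}(\mathcal B')\ge e^{-o(N)}$ with probability bounded away from zero. In that case there is a set $\mathcal S$ with $G_1(\mathcal S)\ge e^{-o(N)}$ such that, for every $\sigma^0\in\mathcal S$, the section $\mathcal B'(\sigma^0)$ has $G_1^{\otimes n}$-measure at least $e^{-o(N)}$.

\emph{Step 3: return to two replicas.}
The section $\mathcal B'(\sigma^0)$ consists of all tuples in $\mathcal A$ whose mean lies in a certain set. Its Gibbs measure at $\beta$ is thus
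\[
Z(\beta)^{-n}\sum_m\exp\big(n\beta H(m)+nNY_m(\beta)\big),
\]
with the sum over that set. We compare $\beta_1$ and $\beta_2$ term by term, using (\ref{heat}), the bound on $H(m)$ and the concentration of $\log Z$. For $\sigma^0\in\mathcal S$ this gives $G_2^{\otimes n}(\mathcal B'(\sigma^0))\ge e^{-nN(K+o_n(1))}$, where
\begin{align*}
K&=\phi(\beta_2)-\phi(\beta_1)+e_*\Delta\beta+\tfrac14(\beta_1^2-\beta_2^2)(1-q_*)^2\\
&=\phi(\beta_2)-\phi(\beta_1)+\phi'(\beta_1)\Delta\beta-\tfrac14(1-q_*)^2\Delta\beta^2 .
\end{align*}

The bound on the Gram matrix gives $\sum_a(\sigma^0\cdot y^a)^2\le2$. So on $\mathcal B$ at least $n-2\sqrt n$ of the replicas lie in the set $\{\sigma:|\sigma^0\cdot\sigma-q|<2n^{-1/4}\}$. If $\pi(\sigma^0)$ is the $G_2$-measure of this set, then
\[
G_2^{\otimes n}(\mathcal B'(\sigma^0))\le2^n\pi(\sigma^0)^{n-2\sqrt n}.
\]
Hence $\pi(\sigma^0)\ge e^{-N(K+o_n(1))}$ on $\mathcal S$. Summing over $\mathcal S$, we obtain
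\[
(G_1\otimes G_2)\big(|\sigma\cdot\sigma'-q|<2n^{-1/4}\big)\ge e^{-N(K+o_n(1))}
\]
with probability bounded away from zero. The logarithm of the left side has fluctuations $O(\sqrt N)$, so its mean obeys the same bound. Letting $n\to\infty$ gives $\Delta F_{12}(q)\le K$.

By (P2),
\begin{equation}\label{conc}
\phi(\beta_2)-\phi(\beta_1)\le-(\beta_1^2-\beta_2^2)\frac{\phi'(\beta_1)}{2\beta_1},
\qquad\frac{1-q_*^2}4\le\frac{\phi'(\beta_1)}{2\beta_1}\le\frac14 .
\end{equation}
Therefore $K\le\frac14[1-(1-q_*)^2]\Delta\beta^2\le\frac12q_*\Delta\beta^2$.

\emph{Step 4: the second bound.}
For any $\eta>0$ let
\[
\psi(\beta)=\frac1N\E\log\sum_{|\sigma\cdot\sigma'-q|<\eta}e^{\beta_1H(\sigma)+\beta H(\sigma')} .
\]
The first bound, at equal temperatures, gives $\psi(\beta_1)\to2\phi(\beta_1)$. Integrating by parts and dropping the negative terms gives $\psi'(\beta)\le\frac12[\beta+\beta_1(q+\eta)^2]$. We integrate from $\beta_2$ to $\beta_1$ and use (\ref{conc}):
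\begin{align*}
\Delta F_{12}(q)&\le\phi(\beta_2)-\phi(\beta_1)+\tfrac14(\beta_1^2-\beta_2^2)+\tfrac12\beta_1q^2\Delta\beta\\
&\le\tfrac14(\beta_1^2-\beta_2^2)q_*^2+\tfrac12\beta_1q^2\Delta\beta\le\beta_1q_*^2\Delta\beta .\qedhere
\end{align*}
\end{proof}

When $M_4<\infty$ and $T_1<T_2\le T_c$, the ceiling can be written with reduced temperatures alone. Lemma \ref{apriori} and Jensen's inequality give $q_*\le1-\exp(-q_*T_c^2/T_1^2)$. Since $-\log(1-q)\ge q/(1-q/2)$, it follows that $q_*\le4\tau_1$. Also $T_c\ge1$, so $\Delta\beta\le(1-2\tau_1)^{-3/2}\Delta\tau$. Thus, for $q\in\operatorname{supp}\mu$ and whatever the weights,
\[
\Delta F_{12}(q)\le\frac{2\,\tau_1\,\Delta\tau^2}{(1-2\tau_1)^3}.
\]

\subsection{Chaos near $T_c$}

We now bound the shift from below, in a window large enough for the optimization.

\begin{theorem}\label{floor}
There are universal constants $\eps_0,C>0$ with the following property. Suppose that $w\le W$, that $0<\tau_2<\tau_1$, and that $\eps=W^2M_4\tau_1/M_6\le\eps_0$. Then for $0\le q<(T_1/T_2)\,q_{EA}(T_2)$,
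\[
\Delta F_{12}(q)\ge\frac{M_2^3M_8}{6M_4^2M_6}\,(\kappa-1-C\eps\kappa)\,q^3\,\Delta\tau^2 .
\]
\end{theorem}

\begin{proof}
Normalize $W=1$ and use the notation of Section 3. Put $u=\beta_1\beta_2M_2q$, so that $u<s_2<s_1$.

\emph{Step 1: interpolation.}
Take a nondecreasing path of $2\times2$ covariance matrices $\Sigma$, from $0$ to the matrix with diagonal $(L_1,L_2)$ and off-diagonal entry $u$. Along it take a nondecreasing Parisi parameter $x\in[0,1]$. On the corresponding Ruelle cascade, with weights $v_\alpha$, let $(z^1_\alpha,z^2_\alpha)$ be Gaussian fields with covariance $\Sigma$. The Guerra--Talagrand interpolation \cite{Guerra,Tal} bounds the constrained pressure by
\[
\overline{\E\log\sum_\alpha v_\alpha\prod_{a=1}^22\cosh(wz^a_\alpha)}-\frac14\int x\;d\Big(\sum_{a,b}T_aT_b\Sigma_{ab}^2\Big).
\]
The weights do not affect its proof. If $Q_{ab}$ are the overlaps between two copies of the pair, the derivative along the interpolation is
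\[
-\frac14\sum_{a,b}\beta_a\beta_b\,\E\big\langle(M_2Q_{ab}-T_aT_b\Sigma_{ab})^2\big\rangle+O(\eta^2).
\]

We choose the path in two stages. First the two fields are identical and their variance $s$ runs from $0$ to $u$, with parameter
\[
x_{12}(s)=\frac{x_1(s)x_2(s)}{x_1(s)+x_2(s)} .
\]
Then their increments are independent, and the variance of field $a$ runs from $u$ to $L_a$ with parameter $x_a$. The two families of increments are merged in increasing order of the parameter. This is admissible because $x_{12}$ is nondecreasing and $x_{12}\le\min(x_1,x_2)$.

The second stage factorizes. Let $g$ solve the equation in (\ref{PDE}) on $[0,u]$, with parameter $x_{12}$ and $g(u,\cdot)=f_1(u,\cdot)+f_2(u,\cdot)$. Put $D=f_1+f_2-g$. Subtracting the bound from the values given by (P1),
\begin{equation}\label{GT}
\Delta F_{12}(q)\ge\overline{D(0,0)}-\frac12\int_0^u\big[x_1T_1^2+x_2T_2^2-x_{12}(T_1+T_2)^2\big]s\,ds .
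\end{equation}

For any numbers $t_1,t_2$,
\[
x_1t_1^2+x_2t_2^2-x_{12}(t_1+t_2)^2=\frac{(x_1t_1-x_2t_2)^2}{x_1+x_2}.
\]
With $\Lambda=x_1f_1'-x_2f_2'$ and $b=\frac12x_{12}(f_1'+f_2'+g')$, it follows that
\begin{equation}\label{D}
\dot D+\tfrac12D''+bD'+\frac{\Lambda^2}{2(x_1+x_2)}=0,\qquad D(u,\cdot)=0 .
\end{equation}
Let $dz_s=b(s,z_s)ds+dB_s$ with $z_0=0$, and put $X_a=f_a'(s,z_s)$. Write $(X,X')=\overline{\E XX'}$, and $|X|_2$ for the associated norm. The Feynman--Kac formula turns (\ref{GT}) into
\begin{equation}\label{gain}
\Delta F_{12}(q)\ge\frac12\int_0^u\frac{I(s)+J(s)}{x_1+x_2}\,ds,
\end{equation}
where
\begin{align*}
I&=2x_1x_2\big[\,|X_1|_2|X_2|_2-(X_1,X_2)\big],\\
J&=\big(x_1|X_1|_2-x_2|X_2|_2\big)^2-s\,(x_1T_1-x_2T_2)^2 .
\end{align*}

\emph{Step 2: the main term.}
By (\ref{Taylor}), (\ref{sens}) and the moment bounds in [A2], the following hold up to factors $1+O(\eps)$:
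\[
|X_a|_2^2=M_4s,\qquad|X_1-X_2|_2^2=M_8\rho^2s,\qquad(X_1,X_1-X_2)=-M_6\rho s .
\]
By Cauchy--Schwarz, $I/(x_1x_2)$ is at least the Gram determinant of $X_1,X_2$ divided by $|X_1|_2|X_2|_2$. This determinant equals that of $X_1,X_1-X_2$. As $M_6^2\le M_4M_8$, we find
\begin{equation}\label{I}
I\ge x_1x_2\,\rho^2s\,\Big(M_8-\frac{M_6^2}{M_4}-C\eps M_8\Big).
\end{equation}

\emph{Step 3: the remainder.}
For the weights that we shall choose, our bounds on the two separate terms of $J$ are much larger than $I$. We therefore need their cancellation.

By (\ref{Lip}) and (\ref{sens}), $|\partial_h^j\Lambda|\le C_jx_1\rho\,w^{j+1}$. Applying [A2] to (\ref{D}) gives $|D''|\le C\rho^2w^4$. Both $\Lambda$ and $D'$ are odd in $h$, and
\[
x_1f_1'-b=\frac{x_1\Lambda}{x_1+x_2}+\tfrac12x_{12}D',\qquad
x_2f_2'-b=-\frac{x_2\Lambda}{x_1+x_2}+\tfrac12x_{12}D' .
\]
So $|x_af_a'-b|\le Cx_1\rho\,w^2|h|$, and [A2] gives $\|z_s-h^a_s\|_{L^2}\le Cx_1(s)\rho\,w^2s^{3/2}$.

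The function $f_a'$ is odd and $w^2$-Lipschitz, and $\Gamma_a(s)=T_a^2s$ by Lemma \ref{one}. Using (\ref{x}) in the last step,
\[
\big|\,|X_a|_2^2-T_a^2s\,\big|\le CM_6\,x_1\rho s^2\le CM_8\,\rho s^3 .
\]
Thus $x_1|X_1|_2-x_2|X_2|_2$ is within $Cx_1M_8\rho s^3/\sqrt{M_4s}$ of $\sqrt s\,(x_1T_1-x_2T_2)$. By Lemma \ref{two}, $T_2-T_1\le C\rho M_6/\sqrt{M_4}$, and so $|x_1T_1-x_2T_2|\le Cx_1\rho\sqrt{M_4}$. Therefore
\[
J\ge-Cx_1^2\rho^2M_8s^3 .
\]
Since $s\le6\eps$, this is absorbed by the error term of (\ref{I}).

\emph{Step 4: integration.}
By (\ref{x}), $x_{12}=(M_8/M_6)\,s\,(1+O(\eps))$. Then (\ref{gain}) gives
\[
\Delta F_{12}(q)\ge\frac{M_8}{6M_6}\,u^3\rho^2\,\frac{M_6^2}{M_4}\,(\kappa-1-C\eps\kappa).
\]
Up to factors $1+O(\eps)$ we have $u=M_2q/M_4$ and $\rho=M_4\Delta\tau/M_6$, which proves the theorem.
\end{proof}

\subsection{Optimal weights}

Let $\mathcal C(\bar q,\delta)$ be the supremum of $\Delta F_{12}(q)$ over all weight distributions with $0<M_2<\infty$, all temperatures $0<T_1<T_2$ with $q_{EA}(T_1)\le\bar q$ and $1-T_1/T_2\le\delta$, and all $q$ in the supports of both Parisi measures. By Theorem \ref{ceiling}, such an overlap costs nothing when both replicas are at $T_1$, or both at $T_2$. So $\mathcal C$ measures only the effect of changing the temperature.

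\begin{theorem}\label{envelope}
There is a universal $c>0$ such that, for all $0<\bar q,\delta\le1/2$,
\[
c\,\bar q\,\delta\min(\bar q,\delta)\le\mathcal C(\bar q,\delta)\le8\,\bar q\,\delta\min(\bar q,\delta).
\]
The lower bound is achieved by a distribution with two values.
\end{theorem}

\begin{proof}
For the upper bound normalize $M_2=1$. The symmetrized coupling matrix has limiting norm $2$, so $\max H/N\le1+o(1)$ and $\phi'\le1$. By (P2), $\frac12\beta_1(1-\bar q^2)\le1$, and hence $\beta_1\le8/3$. Now apply Theorem \ref{ceiling} with $\Delta\beta\le\beta_1\delta$.

For the lower bound put
\[
W^2=4/\bar q,\qquad\theta=\tfrac14\max(\bar q,\delta)\in[W^{-2},\tfrac18].
\]
Let $w=W$ with probability $\theta W^{-4}$, and $w=1$ otherwise. Then
\[
1\le M_2\le M_4\le2,\qquad\theta W^2\le M_6\le2\theta W^2,\qquad M_8\ge\theta W^4,\qquad\kappa\ge\frac1{4\theta}\ge2 .
\]
Fix a sufficiently small universal $\eps$, and choose
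\[
\tau_1=\frac{\eps M_6}{W^2M_4}\in\big[\tfrac12\eps\theta,\,2\eps\theta\big],\qquad
\tau_2=\Big(1-\frac\delta{8\theta}\Big)\tau_1\ge\frac{\tau_1}2,\qquad q=\tfrac12q_{EA}(T_2).
\]
Then $\eps\delta/16\le\Delta\tau\le\eps\delta/4$, and so $1-T_1/T_2\le2\Delta\tau/(1-2\tau_2)\le\delta$. By (\ref{qEA}), $q$ is of order $\eps\bar q$ and $q<q_{EA}(T_1)\le\bar q$. By Lemma \ref{one}, $q$ lies in both supports.

Finally $\kappa-1-C\eps\kappa\ge\kappa/4$ and $M_8/M_6\ge W^2/2$. Theorem \ref{floor} gives
\[
\Delta F_{12}(q)\ge c'\,\frac{W^2}\theta\,\bar q^3\delta^2=16c'\,\frac{\bar q^2\delta^2}{\max(\bar q,\delta)}
\]
with a universal $c'>0$.
\end{proof}

These weights depend on $\bar q$. A single unbounded distribution can reach the optimal exponent along a sequence of temperatures.

\begin{corollary}
There are a weight distribution with $M_6<\infty$, and a sequence of triples $(T_1,T_2,q)$ with $T_1<T_2<T_c$, along which $T_1\to T_c$, $q\to0$, $\Delta\tau/q\to0$, and
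\[
c\,q_{EA}(T_1)\le q<\min_aq_{EA}(T_a),\qquad\Delta F_{12}(q)\ge q^{1+o(1)}\Delta\tau^2 .
\]
\end{corollary}

\begin{proof}
Start from $w\equiv1$. At stage $k=2,3,\dots$ move a mass $2^{-k}W_k^{-6}$ from $1$ to a new largest weight $W_k\ge2^{k^2}$. The resulting distribution has $1\le M_2\le M_4\le M_6\le2$, $M_8\ge2^{-k}W_k^2$ and $\kappa\ge2$. With $\eps$ as above, take
\[
\tau_1=\frac{\eps M_6}{W_k^2M_4},\qquad\tau_2=(1-1/k)\tau_1,\qquad q=\tfrac12q_{EA}(T_2).
\]
Then $q$ is of order $W_k^{-2}$ and $\Delta\tau/q=O(1/k)$. Theorem \ref{floor} gives $\Delta F_{12}(q)>c\,4^{-k}q\,\Delta\tau^2$, and $4^{-k}=q^{o(1)}$.

Keep this triple fixed and perturb the distribution. The shift is lower semicontinuous, by its definition and the estimate in Section 2.1. The same is true of $q_{EA}$, by (P1). The inequality of Lemma \ref{apriori} fails strictly at $T=T_1$, $s=7\eps W_k^{-2}$, so $q_{EA}(T_1)\le CW_k^{-2}$ for all nearby distributions. The required inequalities for stage $k$ therefore hold in a closed ball around the stage $k$ distribution, and we may take these balls nested.

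The next stage moves the distribution by at most $W_{k+1}^{-2}$. If the $W_k$ grow fast enough, the limiting distribution lies in all the balls. The critical temperatures of the stages increase to its $T_c$, which completes the proof.
\end{proof}

\section{Conclusions}

Quenched weights can enhance temperature chaos well beyond the order found in \cite{BPR}, but only up to a ceiling common to all weight distributions. For close temperatures, the largest cost of an equilibrium overlap is of order $q_{EA}\Delta\beta^2$ in the sense of Theorem \ref{envelope}. The reason for the ceiling is that a pure state of the cold system survives heating, and its internal fluctuations already account for all but $O(q_{EA})$ of $\phi''$. The ceiling is reached by rare heavy spins that barely move $T_c$ and yet contribute a finite fraction of $M_6$.

Some questions remain. The constants in Theorem \ref{envelope} do not match, and Theorem \ref{floor} proves only one side of (\ref{BPR}). We do not know whether $q_{EA}$ can be replaced by a multiple of $q$ in Theorem \ref{ceiling}. Finally, all our results take $N\to\infty$ first, so their use in simulations would also require control of the finite-size effects of the rare spins.

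\section*{Appendix}

\subsection*{A1. Results on the Parisi formula}

Take $M_2=1$ and a Gaussian Hamiltonian with covariance $N\xi(\sigma\cdot\sigma')$, where $\xi(q)=\sum_{p\ge2}c_p^2q^p$ has rapidly decreasing coefficients. The Parisi formula states that its limiting pressure is
\[
\min_\mu\Big\{\overline{\Phi(0,0)}-\frac12\int_0^1q\,\xi''(q)\,\mu([0,q])\,dq\Big\},
\]
where $\partial_q\Phi+\frac12\xi''(q)(\Phi''+\mu([0,q])\Phi'^2)=0$ and $\Phi(1,h)=\log2\cosh(wh)$.

For finitely many weight values and quadratic $\xi$, this is the multi-species formula of \cite{BCMT,Pmulti}. For general $\xi$ and rational frequencies, group the spins into identical blocks. The covariance is then a function of the trace of the block overlap, convex on positive semidefinite matrices, and the vector spin formula of \cite{CM} applies. Both sides are continuous in the weight distribution: $H/N$ is Lipschitz on bounded sets in the normalized Euclidean distance, and $\Phi(0,0)$ is Lipschitz in $w^2$ uniformly in $\mu$. So the formula holds for all finite-variance weights.

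For each $w>0$, $\Phi(0,0)$ is strictly convex in $\mu$ \cite{ACunique}. The minimizer is therefore unique, and by compactness it depends continuously on the weights and on $\xi$. Taking $\xi=\beta^2q^2/2$ gives (P1).

The pressure is differentiable in each $c_p$, with derivative $c_p(1-\int q^pd\mu)$ \cite[Section 3.7]{Pbook}. Auffinger and Chen \cite{ACLeg} proved that, for fixed $\mu$, the Parisi functional of the unweighted model is concave in $\beta^2$. Its integral term is linear in $\beta^2$, and our one-spin term for weight $w$ is the unweighted one at inverse temperature $\beta w$. Concavity survives the average over $w$ and the minimum over $\mu$, which gives (P2).

For (P3), add independent $p$-spin terms with $c_p=\lambda/p!$ for all $p\ge3$. For fixed $\lambda>0$, differentiability in all the $c_p$ implies the Ghirlanda--Guerra identities and the convergence of the overlap law to the Parisi measure $\mu_\lambda$ \cite[Section 3.7]{Pbook}. This argument uses only the Parisi formula, Gaussian concentration and the constancy of the self-overlap. Since $\mu_\lambda\to\mu$, we may let $\lambda\to0$ slowly with $N$. The identities imply ultrametricity \cite{Pultra}, and together with $\mu$ they determine the law of the array.

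\subsection*{A2. Derivative and moment bounds}

Here $0<w\le1$ and the time interval is $[0,t]$ with $t\le1$. All constants depend only on those in the hypotheses.

\emph{Parisi equation.}
Let $v$ solve the equation in (\ref{PDE}), with $v(t,\cdot)$ convex and $\|v(t,\cdot)\|_k\le C_k$ for all $k$. Then $\|v(s,\cdot)\|_k\le C_k'$ for all $s$. Indeed, as in (\ref{Ito}), $v'$ is a martingale, $v''$ a supermartingale and $v''+v'^2$ a submartingale. This settles $k\le2$. For $j\ge3$, the derivative $\partial_h^jv$ solves a linear equation with bounded potential $jxv''$. Its source is a sum of products of lower derivatives, of size $O(w^{j+2})$. The maximum principle completes the induction.

\emph{Linear equation.}
Let $\dot v+\frac12v''+bv'+R=0$, with $v(t,\cdot)$ constant and $|\partial_h^jb|\le C_jw^{j+1}$ for $j\ge0$. Then
\[
\|v(s,\cdot)\|_k\le C_k'\int_s^t\|R(r,\cdot)\|_k\,dr .
\]
To see this, differentiate $j\le k$ times. The terms containing derivatives of $b$ are at most $Cw^{j+2}\|v\|_k$, so the maximum principle and Gronwall's lemma apply.

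\emph{Diffusions.}
Let $b_1,b_2$ vanish at $h=0$, be $C$-Lipschitz in $h$, and satisfy $|b_1-b_2|\le a(s)|h|$. Let $h^1,h^2$ start at $0$, with these drifts and the same Brownian motion. Gronwall's lemma gives
\[
\|h^i_s\|_{L^k}\le C_k\sqrt s,\qquad\|h^1_s-h^2_s\|_{L^k}\le C_k\sqrt s\int_0^sa(r)\,dr .
\]
Taking $b_2=0$ shows that $\E(h^1_s)^2=s(1+O(s))$.

\end{document}
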